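\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}

\title{A Universal Log-Sum-Exp Normal Form at Projection Caustics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a projection caustic, the free energy of a diffusion model is known to be a log-sum-exp of finitely many branches, up to $O(\sigma^4)$. This result requires smooth nondegenerate branches of equal dimension with smooth positive densities. We remove these hypotheses and retain the error $O(\sigma^4)$, in the mean over the switching band. We also prove a non-asymptotic normal form for every measure on the unit ball of $\R^D$. Two branches approximate the free energy on a ball of any radius $\rho$ to within $\lambda\rho^2$, except at a fraction $C_D\lambda^{-2}$ of positions and noise levels. The exponent is optimal, and for $D\ge2$ no finite number of branches improves it. Competition of higher rank takes place near spheres, again with sharp volume bounds. The proofs replace Laplace's method by an interaction identity for posterior moments.
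\end{abstract}

\section{Introduction}

A diffusion model generates samples by following the score of a Gaussian-smoothed data distribution as the noise level $\sigma$ decreases~\cite{song}. Its trajectories choose between modes in short time windows, an effect studied under the names of symmetry breaking and speciation~\cite{raya,biroli}. We ask how far the local form of this choice depends on the regularity of the data.

Sakamoto and Sakamoto~\cite{SS} locate the choice at the \emph{projection caustic}, the set of points with several nearest points on the support $K$. Their main theorem describes the free energy there by
\begin{equation}\label{eq:SS}
F_\sigma(x)=-\sigma^2\log\Big((2\pi\sigma^2)^{-(D-k)/2}\sum_{j=1}^m B_j(x)e^{-S_j(x)/(2\sigma^2)}\Big)+O(\sigma^4),
\end{equation}
where $S_j$ is the squared distance to the $j$th branch. It assumes finitely many nearest points, each a nondegenerate minimiser on a smooth $k$-dimensional branch with smooth positive density. They leave the degenerate case open.

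Other asymptotic results treat particular geometries. These include unfoldings of degenerate phases~\cite{duis}, heat kernels at the cut locus~\cite{neel,BBN}, stratified minimum sets~\cite{ievlev}, and the $O(\sigma)$-layer around a manifold with corners~\cite{BD}. Sarkar~\cite{sarkar} derives an exact $\tanh$ formula for any splitting of the density into two components. To turn such a formula into a normal form, one must know that the components vary slowly across the switching layer. That is the estimate we supply for general data.

A second body of work concerns viscous shocks, since the score solves a Burgers equation. In one dimension, Gallay and Scheel~\cite{GS} show that every $\omega$-limit set contains a constant or a shock, and that it can also contain a merger of shocks. Bressan, Caravenna and Shen~\cite{BCS} study local viscous patterns near singularities. At zero noise there are SBV regularity~\cite{BDR}, structure theorems for the singular set of a distance function~\cite{MT}, and weighted bounds for the singular sets of convex functions~\cite{CH}. We know of no earlier bound on the remainder in \eqref{eq:SS} inside the switching band for arbitrary data.

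Our main finding is that nondegeneracy holds automatically on average. A posterior far from every two-point law has one of two defects. It may spread in two directions, which convexity makes rare. Or it may spread along a line without concentrating at two points. A line meets a sphere at most twice, so in this case the competing data points lie at different distances from $x$, and a small change of $\sigma$ destroys their balance. One integral identity controls both defects.

\paragraph{Contributions.}
First, we prove a sharp two-branch normal form at every radius, with a constant depending only on the dimension (Theorem~\ref{thm:main}). Second, we obtain the $O(\sigma^4)$ remainder of \eqref{eq:SS} and the $O(1)$ score remainder of~\cite{SS}, in the mean over the switching band, without any regularity of the branches (Theorem~\ref{thm:local} and Corollary~\ref{cor:score}). Third, we describe competition of every higher rank (Theorem~\ref{thm:sphere}). Section~\ref{sec:ex} shows that the exponents are optimal and that pointwise versions are false.

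\section{Asymptotic analysis of free energy for arbitrary data}

\subsection{Free energy, posterior, and the error of a normal form}

Let $\B_r$ be the closed ball of radius $r$ about $0$ in $\R^D$, and put $\B=\B_1$. A \emph{data measure} is any nonzero finite Borel measure $\mu$ with support $K\subset\B$. Scaling reduces any compact support and bounded observation region to this case. Put
\[
p_\sigma(x)=(2\pi\sigma^2)^{-D/2}\int e^{-|x-y|^2/(2\sigma^2)}\,d\mu(y),\qquad F_\sigma=-\sigma^2\log p_\sigma .
\]
The \emph{posterior} $\pi=\pi_{x,\sigma}$ is the probability measure proportional to $e^{-|x-y|^2/(2\sigma^2)}\mu(dy)$. We write
\[
Y\sim\pi,\qquad \bar y=\E Y,\qquad Z=Y-\bar y,\qquad A=\E ZZ^{\top},\qquad v=\tr A\le1 .
\]
An \emph{$m$-branch normal form} is a function
\begin{equation}\label{eq:G}
G(x')=-\sigma^2\log\sum_{j=1}^m B_j\,e^{-|x'-y_j|^2/(2\sigma^2)}
\end{equation}
with constants $B_j>0$ and points $y_j\in\R^D$, not necessarily distinct. The error at radius $\rho$ is
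\[
R_m(x,\sigma;\rho)=\inf_G\ \sup_{|x'-x|\le\rho}|F_\sigma(x')-G(x')| .
\]
A switching layer has width of order $\sigma^2$. Freezing the amplitudes and nearest points in \eqref{eq:SS} gives $R_m=O(\sigma^4)$ at that radius.

Fix $\sigma_0>0$. We denote by $\langle f\rangle$ the Lebesgue average of $f(x,\sigma)$ over $\B\times[\sigma_0,2\sigma_0]$. We put $\langle f;\mathcal A\rangle=\langle f1_{\mathcal A}\rangle$ and $\vol\mathcal A=\langle1_{\mathcal A}\rangle$. Unless stated otherwise, $c,C>0$ depend only on $D$ and may change from line to line.

\subsection{The two-branch normal form at every radius}

\begin{thm}[Universal log-sum-exp normal form]\label{thm:main}
For every data measure and all $\sigma_0,\rho,\lambda>0$,
\begin{equation}\label{eq:main}
\langle R_1\rangle\le C\rho^2,\qquad
\big\langle R_2\,;\,R_1>\lambda\rho^2\big\rangle\le \frac{C\rho^2}{\lambda}.
\end{equation}
In particular, outside a set of pairs $(x,\sigma)$ of relative volume at most $C\lambda^{-2}$, there are $B_1,B_2,y_1,y_2$ such that
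\[
\Big|F_\sigma(x')+\sigma^2\log\sum_{j=1}^2B_je^{-|x'-y_j|^2/(2\sigma^2)}\Big|\le\lambda\rho^2
\qquad\text{whenever }|x'-x|\le\rho .
\]
\end{thm}

\begin{proof}[Sketch of a proof]
Theorem~\ref{thm:sphere} below controls the distance of the posterior from two-point laws. Its constant is independent of $\mu$, so it applies to every reweighting of $\mu$. We bound $R_2$ by integrating this distance over a family of reweightings that bring the competing branches into balance. Appendix~\ref{app:B} gives the full argument.
\end{proof}

\begin{remark}
The first bound in \eqref{eq:main} is a standard effect of convexity: one branch fails on a set of volume $O(1/\lambda)$. The second bound shows that on this thin set two branches restore the error $\rho^2$, in the integrated sense. For $\rho=L\sigma_0^2$, it follows that two Gaussians reproduce $p_\sigma$ across the layer, to any fixed relative accuracy, outside a set of volume $O(\sigma_0^4)$. For one Gaussian the corresponding bound is $O(\sigma_0^2)$.
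\end{remark}

\subsection{Behaviour near a degenerate caustic: responsibilities, score, and direction instability}

\paragraph{Settings: branches without regularity.}
Let $x_0$ be interior to $\B$. Suppose its set of nearest points $\Pi_K(x_0)$ is a disjoint union of $m\ge2$ nonempty compact sets, for example $m$ points. Choose open neighbourhoods $V_1,\dots,V_m$ of these sets at mutual distance at least $d>0$. Let $w_j=\pi_{x,\sigma}(V_j)$, and let $y_j$ and $v_j$ be the mean and total variance of $\pi_{x,\sigma}$ conditioned on $V_j$. Define
\[
B_j=w_j\,p_\sigma(x)\,e^{|x-y_j|^2/(2\sigma^2)},\qquad
\Theta(x,\sigma)=1+\sigma^{-2}\sum_{j=1}^m w_jv_j ,
\]
and let $G_{x,\sigma}$ be the resulting function \eqref{eq:G}.

\begin{thm}[Multi-branch normal form without nondegeneracy]\label{thm:local}
There is a ball $U$ about $x_0$ with the following properties. Fix $L>0$ and $0<\varepsilon\le1/(4m)$, and let $\sigma,\sigma_0$ be small. Constants may depend on the fixed data, but not on $x,x',\sigma,\sigma_0$.
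\begin{enumerate}
\item[(i)] For $x\in U$, $|x'-x|\le L\sigma^2$ and $i=0,1,2$,
\[
\big|\nabla^i(F_\sigma-G_{x,\sigma})(x')\big|\le C\,\Theta(x,\sigma)\,\sigma^{4-2i}.
\]
\item[(ii)] The switching band $\mathcal S_\sigma=\{x\in U: w_j\ge\varepsilon\text{ for at least two }j\}$ has Lebesgue measure $c\sigma^2\le|\mathcal S_\sigma|\le C\sigma^2$, and $\Theta$ has bounded mean on it:
\[
\int_{\sigma_0}^{2\sigma_0}\!\int_{\mathcal S_\sigma}\Theta\,dx\,d\sigma\le C\int_{\sigma_0}^{2\sigma_0}|\mathcal S_\sigma|\,d\sigma .
\]
\item[(iii)] Suppose that, for some $M$, we have $\mu(y+\B_r)\ge e^{-M/r}$ for all $y\in K$ and $0<r\le1$. Then $\int_{\mathcal S_\sigma}\Theta\,dx\le C|\mathcal S_\sigma|$ for every small $\sigma$.
\end{enumerate}
\end{thm}

\begin{proof}[Sketch of a proof]
Part (i) is Taylor's formula. On the band, $\sum w_jv_j$ is bounded by a multiple of the squared distance of the posterior from two-point laws. Parts (ii) and (iii) then follow from Theorem~\ref{thm:sphere} and its proof. See Appendix~\ref{app:C}.
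\end{proof}

The condition in (iii) follows from any polynomial lower bound on the mass of balls. It therefore covers finite unions of compact submanifolds with positive continuous densities, whatever their dimensions and focal degeneracies.

The Critical Boundary Detector of~\cite{SS} is $\mathrm{CBD}=\|\nabla(\nabla F_\sigma/|\nabla F_\sigma|)\|_F$.

\begin{cor}\label{cor:score}
In the situation of (i), let $w_j'$ be the terms of the sum in $G_{x,\sigma}(x')$, normalised to add up to one. Then
\[
\nabla\log p_\sigma(x')=\sum_jw_j'\,\frac{y_j-x'}{\sigma^2}+O(\Theta).
\]
If $\nabla F_\sigma(x')\neq0$ and $Q$ is the projection orthogonal to this vector, then
\[
|\nabla F_\sigma(x')|\,\mathrm{CBD}(x')=\sigma^{-2}\Big\|\sum_{i<j}w_i'w_j'\,Q(y_i-y_j)(y_i-y_j)^\top\Big\|_F+O(\Theta).
\]
Both remainders have bounded mean on the band, in the sense of (ii) or (iii).
\end{cor}

\begin{proof}
We have $\nabla G=x'-\sum w_j'y_j$ and $\nabla^2G=I-\sigma^{-2}\sum_{i<j}w_i'w_j'(y_i-y_j)(y_i-y_j)^\top$. Also $|\nabla F_\sigma|\,\mathrm{CBD}=\|Q\nabla^2F_\sigma\|_F$. Apply (i) with $i=1,2$.
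\end{proof}

\begin{remark}
Let $F_{j,\sigma}$ be the free energy of $\mu|_{V_j}$. Throughout $U$, the function $F_\sigma$ equals $-\sigma^2\log\sum_je^{-F_{j,\sigma}/\sigma^2}$ up to an exponentially small error, and $v_j/\sigma^2=\tr(I-\nabla^2F_{j,\sigma})$. Thus (ii) bounds the Hessians of the competing branch energies. Under the hypotheses of~\cite{SS}, Laplace's method makes $\Theta$ bounded everywhere and identifies each term of $G_{x,\sigma}$ with the corresponding term of \eqref{eq:SS}, up to a factor $1+O(\sigma^2)$.
\end{remark}

\subsection{Competition of higher rank}

Let $a_1\ge\dots\ge a_D$ be the eigenvalues of $A$. For $1\le k\le D$, put
\[
\delta_k^2=\inf_\Sigma\E\dist(Y,\Sigma)^2 ,
\]
where $\Sigma$ ranges over round $(k-1)$-spheres in $\R^D$. A $0$-sphere is a pair of points, so $\delta_1$ is the quadratic Wasserstein distance from $\pi$ to the two-point laws.

\begin{thm}[Spherical concentration]\label{thm:sphere}
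For every data measure, $1\le k\le D$ and $\sigma_0,\eta,\lambda>0$,
\[
\vol\{a_k\ge\eta^2\}\le C(\sigma_0/\eta)^{2k},\qquad
\big\langle\delta_k^2\,;\,a_k\ge\eta^2\big\rangle\le C\sigma_0^2\,(\sigma_0/\eta)^{2k}.
\]
Consequently $\vol\{\delta_k^2>\lambda\sigma_0^2\}\le C\lambda^{-(k+1)}$.
\end{thm}

\begin{proof}[Sketch of a proof]
The distance to a sphere is controlled by minors of the covariance matrix of $(Z,|Z|^2)$. These minors are Jacobians in position and noise level, so Stokes' theorem bounds their integrals. The details are in Appendix~\ref{app:A}.
\end{proof}

The first inequality is the classical bound on Hessian measures~\cite{CH}. The second is the new estimate on which the paper rests. The theorem can be read as a quantitative stratification in the spirit of~\cite{CN}.

\section{Examples: sharpness of the estimates}\label{sec:ex}

In these examples $\sigma_0$ is small and $\rho=\sigma_0^2$.

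\begin{ex}[Focal arcs: more branches do not help]\label{ex:arc}
Let $D\ge2$, and let $\mu$ be normalised length on two disjoint arcs of the unit circle in the $(x_1,x_2)$-plane. The set $x_1^2+x_2^2\le\sigma^4$ has relative volume at least $c\sigma_0^4$, and on it $\pi\ge e^{-2}\mu$.

Fix $m$ and put $h_i=(i/(8m),0,\dots,0)$ for $0\le i\le m$. The Gram matrix $(\E e^{(h_i+h_j)\cdot Y})_{i,j}$ has bounded entries and least eigenvalue at least $c_m>0$. For a measure with $m$ atoms, the same matrix is singular. Since $|h_i+h_j|\le\rho/\sigma^2$, formula \eqref{eq:mgf} below gives $R_m\ge c_m'\sigma_0^2$ on this set. Taking $\lambda=c_m'/(2\sigma_0^2)$ shows that the rate $\lambda^{-2}$ is optimal for every finite $m\ge2$. In particular, no pointwise $O(\sigma^4)$ bound holds in the setting of Theorem~\ref{thm:local}.
\end{ex}

\begin{ex}[Parallel squares: the order $\sigma^4$]
Let $\mu$ be area on $[-\frac12,\frac12]^2\times\{\pm\frac12\}\subset\R^3$. For any two-branch $G$, choose a horizontal unit vector orthogonal to $y_1-y_2$. Along it, $G$ has second derivative $1$, whereas $F_\sigma$ has second derivative $o(1)$ near the origin. A second difference gives $R_2\ge\sigma_0^4/5$ on a fixed neighbourhood of the origin, including the switching band there.
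\end{ex}

\begin{ex}[Mergers: higher rank and averaging in $\sigma$]\label{ex:merge}
Take the origin and the vertices of a regular simplex inscribed in the unit sphere of $\R^k\subset\R^D$. Give each point $y$ the mass $e^{|y|^2/(2\sigma_*^2)}$, where $\sigma_*=3\sigma_0/2$. All $k+2$ posterior weights are at least $c$ when
\[
|(x_1,\dots,x_k)|\le\sigma^2,\qquad|\sigma^{-2}-\sigma_*^{-2}|\le1 .
\]
This set has relative volume at least $c\sigma_0^{2k+2}$. No $(k-1)$-sphere or $(k-1)$-plane contains all the points, so $\delta_k\ge c$ there by compactness. Hence the exponent $k+1$ is optimal.

For $k=1$, the Gram matrix argument gives $R_2\ge c\sigma_0^2$ on the same set. So Theorem~\ref{thm:main} is also sharp for $D=1$. The slice $\sigma=\sigma_*$ has volume of order $\sigma_0^2$, so that theorem would be false at a single prescribed noise level.
\end{ex}

\section{Discussion}

\paragraph{Mechanism and outlook.}
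Laplace's method needs a separate model for each type of degeneracy. Our argument instead bounds the volume that all degeneracies together can occupy. It remains to determine the best exceptional set when one normal form must serve all radii simultaneously.

\paragraph{Limitations.}
Our amplitudes and centres depend on $\sigma$ and have no closed geometric formula. Where its hypotheses hold, \eqref{eq:SS} is more explicit. Averages are taken in Lebesgue measure, which differs from the law of the sampler. We have not optimised the dependence on $D$.

\section{Conclusion}

Log-sum-exp competition describes the free energy of every compactly supported data distribution outside an exceptional set of optimal size. The remainder known for smooth nondegenerate branches persists, in the mean over the switching band, for arbitrary branches.

\begin{thebibliography}{99}\small
\bibitem{BBN} D. Barilari, U. Boscain, R. Neel. Small-time heat kernel asymptotics at the sub-Riemannian cut locus. \emph{J. Differential Geom.} 92 (2012).
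\bibitem{BDR} S. Bianchini, C. De Lellis, R. Robyr. SBV regularity for Hamilton--Jacobi equations in $\R^n$. arXiv:1002.4087.
\bibitem{biroli} G. Biroli, T. Bonnaire, V. De Bortoli, M. M\'ezard. Dynamical regimes of diffusion models. \emph{Nat. Commun.} 15 (2024).
\bibitem{BCS} A. Bressan, L. Caravenna, W. Shen. Local asymptotic patterns for viscous approximations of conservation laws. arXiv:2605.00189.
\bibitem{BD} N. Brosse, A. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514.
\bibitem{CN} J. Cheeger, A. Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. \emph{Invent. Math.} 191 (2013).
\bibitem{CH} A. Colesanti, D. Hug. Steiner type formulae and weighted measures of singularities for semi-convex functions. \emph{Trans. Amer. Math. Soc.} 352 (2000).
\bibitem{duis} J. J. Duistermaat. Oscillatory integrals, Lagrange immersions and unfolding of singularities. \emph{Comm. Pure Appl. Math.} 27 (1974).
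\bibitem{GS} T. Gallay, A. Scheel. Viscous shocks and long-time behavior of scalar conservation laws. arXiv:2306.13341.
\bibitem{glimm} J. Glimm. Solutions in the large for nonlinear hyperbolic systems of equations. \emph{Comm. Pure Appl. Math.} 18 (1965).
\bibitem{ievlev} P. Ievlev. Laplace asymptotics near stratified minimum sets. arXiv:2608.02626.
\bibitem{MT} T. Miura, M. Tanaka. Delta-convex structure of the singular set of distance functions. arXiv:2204.10449.
\bibitem{neel} R. Neel. The small time asymptotics of the heat kernel at the cut locus. arXiv:math/0605700.
\bibitem{ORSS} R. Ostrovsky, Y. Rabani, L. Schulman, C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. \emph{J. ACM} 59 (2012).
\bibitem{raya} G. Raya, L. Ambrogioni. Spontaneous symmetry breaking in generative diffusion models. \emph{NeurIPS} (2023).
\bibitem{SS} R. Sakamoto, K. Sakamoto. The geometry of phase transitions in generative dynamics via projection caustics. arXiv:2606.13191.
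\bibitem{sarkar} K. Sarkar. Score shocks: the Burgers equation structure of diffusion generative models. arXiv:2604.07404.
\bibitem{song} Y. Song et al. Score-based generative modeling through stochastic differential equations. \emph{ICLR} (2021).
\bibitem{tartar} L. Tartar. Compensated compactness and applications to partial differential equations. \emph{Heriot-Watt Symposium IV}, Pitman (1979).
\end{thebibliography}

\appendix

\section{The interaction estimate}\label{app:A}

This appendix proves Theorem~\ref{thm:sphere}.

\subsection{Setting and notation}

Use the variables $s=\sigma^{-2}$ and $\theta=sx$, so that $\pi\propto e^{\theta\cdot y-s|y|^2/2}\mu$. All posterior moments are smooth on $\R^{D+1}$. With $s_0=\sigma_0^{-2}$, a change of variables gives, for $f\ge0$,
\begin{equation}\label{eq:cv}
\langle f\rangle\le Cs_0^{-D-1}\int_{\B_{s_0}\times[s_0/4,s_0]}f\,d\theta\,ds .
\end{equation}
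Put $b=\E Z|Z|^2$ and $\kappa=\Var|Z|^2$. Define $e_k$, $T_k$ and $q_k$ by
\[
\det(I+tA)=\sum_kt^ke_k,\qquad \operatorname{adj}(I+tA)=\sum_kt^kT_k,\qquad
\det\begin{pmatrix}I+tA&tb\\ b^\top&\kappa\end{pmatrix}=\sum_kt^kq_k .
\]
Then $e_{D+1}=0$ and $0\le T_k\le e_kI$. Expansion in principal minors gives, in any orthonormal basis,
\begin{equation}\label{eq:q}
q_k=\sum_{|J|=k}\det\Cov\big((Z_i)_{i\in J},|Z|^2\big)\ge0 .
\end{equation}
For $D=1$, the inequality $q_1\ge0$ is Pearson's inequality between skewness and kurtosis, whose equality cases are the two-point laws.

In this appendix $\nabla=\nabla_\theta$ and $\mathcal D=\partial_s+\bar y\cdot\nabla$. For a fixed function $f$ of $Y$, we have $\nabla\E f=\Cov(f,Y)$ and $\mathcal D\E f=-\frac12\Cov(f,|Z|^2)$. Therefore
\begin{equation}\label{eq:der}
\nabla\bar y=A,\qquad\nabla v=b,\qquad\mathcal D\bar y=-b/2,\qquad\mathcal Dv=-\kappa/2 .
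\end{equation}

For fixed $s$, the map $\theta\mapsto\theta+s_0\bar y$ is strictly monotone, hence injective. It sends $\B_{2s_0}$ into $\B_{3s_0}$ and has Jacobian $\sum_k s_0^ke_k$. This gives the Steiner-type bounds (compare~\cite{CH})
\begin{equation}\label{eq:ek}
\int_{\B_{2s_0}}e_k\,d\theta\le Cs_0^{D-k},\qquad\int_\B e_k\,dx\le C\sigma^{2k},
\end{equation}
where the second follows from the first with $s_0=s$.

\subsection{An integral identity}

The next lemma plays the role of an interaction estimate for conservation laws~\cite{glimm}. Its use of a Jacobian of fixed sign is familiar from compensated compactness~\cite{tartar}. The free weight $g$ lets us treat all jump sizes together.

\begin{lem}\label{lem:int}
If $g:[0,1]\to[0,1]$ is smooth and nondecreasing, then $\langle g'(v)q_k\rangle\le C\sigma_0^{2k+2}$ for $1\le k\le D$.
\end{lem}

\begin{proof}
Let $\omega_i=d\theta_i-\bar y_i\,ds$. Then $\Omega=\omega_1\wedge\dots\wedge\omega_D\wedge ds$ is the standard volume form, and $df=\sum_i\partial_if\,\omega_i+\mathcal Df\,ds$. Define $D$-forms $\alpha_k$ by
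\[
\alpha(t)=\bigwedge_{i=1}^D(\omega_i+t\,d\bar y_i)=\sum_kt^k\alpha_k .
\]
By \eqref{eq:der},
\[
\alpha(t)\wedge df=\det\begin{pmatrix}I+tA&-tb/2\\ \nabla f^\top&\mathcal Df\end{pmatrix}\Omega .
\]
Comparing coefficients gives
\[
\alpha_k\wedge df=\big(e_k\mathcal Df+\tfrac12\nabla f\cdot T_{k-1}b\big)\Omega,\qquad
\alpha_k\wedge dv=-\tfrac12q_k\,\Omega .
\]
Since $d\omega_i=-d\bar y_i\wedge ds$, we have $d\alpha(t)=(-1)^D\partial_t\alpha(t)\wedge ds$. As $\alpha(t)\wedge ds=\det(I+tA)\Omega$, this means
\[
d\alpha_k=(-1)^D(k+1)e_{k+1}\Omega .
\]

Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\B_{s_0}\times[s_0/4,s_0]$ and is supported in $\B_{2s_0}\times[s_0/8,2s_0]$. We may take its derivatives of order $i\le2$ bounded by $Cs_0^{-i}$. Stokes' theorem for $\chi g(v)\alpha_k$ yields
\[
\frac12\int\chi g'(v)q_k=(k+1)\int\chi g(v)e_{k+1}+\int g(v)e_k\mathcal D\chi+\frac12\int g(v)\nabla\chi\cdot T_{k-1}\nabla v .
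\]
The symmetric matrix $\operatorname{adj}(I+tA)$ is the cofactor matrix of the map $\theta+t\bar y$. By Piola's identity, each $T_j$ is therefore divergence-free. With $\Gamma(v)=\int_0^vg\in[0,1]$, the last integral equals $-\int\Gamma(v)\tr(T_{k-1}\nabla^2\chi)$.

Since $|\bar y|\le1$, the right side is at most
\[
C\int_{\operatorname{supp}\chi}\big(e_{k+1}+s_0^{-1}e_k+s_0^{-2}e_{k-1}\big)\le Cs_0^{D-k},
\]
by \eqref{eq:ek}. The integrand on the left is nonnegative, so \eqref{eq:cv} finishes the proof.
\end{proof}

\subsection{From covariance minors to spheres}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
The first inequality follows from $e_k\ge a_k^k$ and \eqref{eq:ek}.

Suppose $a_k>0$. Let $P$ project onto the span of the first $k$ eigenvectors of $A$, and put $P^\perp=I-P$. Least-squares regression of $|Z|^2$ on $1$ and $PZ$ gives
\[
|Z|^2=v+2z_0\cdot Z+\xi,\qquad Pz_0=z_0 .
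\]
The Schur complement formula and \eqref{eq:q} give $a_1\cdots a_k\,\E\xi^2\le q_k$.

Put $r^2=v+|z_0|^2$. Then $\xi=|Z-z_0|^2-r^2$, so $\big||Z-z_0|-r\big|\le|\xi|/\sqrt v$. The squared distance from $Z$ to the sphere of centre $z_0$ and radius $r$ in the range of $P$ is $|P^\perp Z|^2+(|PZ-z_0|-r)^2$. By the triangle inequality,
\begin{equation}\label{eq:res}
\delta_k^2\le3\,\E|P^\perp Z|^2+2\,\E\xi^2/v .
\end{equation}
We have $e_k\le Ca_1\cdots a_k$ and $a_1\cdots a_k\,\E|P^\perp Z|^2\le e_{k+1}$. Hence
\[
e_k\delta_k^2\le C(e_{k+1}+q_k/v).
\]

Take $g(v)=v/(v+\eta^2)$. On $\{a_k\ge\eta^2\}$ we have
\[
v\ge\eta^2,\qquad e_k\ge v\eta^{2k-2}/D,\qquad g'(v)\ge\eta^2/(4v^2).
\]
On this set, therefore,
\[
\eta^{2k}\delta_k^2\le C\frac{\eta^2}{v}\Big(e_{k+1}+\frac{q_k}v\Big)\le C\big(e_{k+1}+g'(v)q_k\big).
\]
The second inequality now follows from \eqref{eq:ek} and Lemma~\ref{lem:int}.

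Finally, $(k-1)$-planes are limits of $(k-1)$-spheres, so $\delta_k^2\le a_k+\dots+a_D\le Da_k$. The last assertion follows from Markov's inequality with $\eta^2=\lambda\sigma_0^2/D$.
\end{proof}

\section{From the posterior to a ball of arbitrary radius}\label{app:B}

This appendix proves Theorem~\ref{thm:main}.

\subsection{Setting and objective}

For $h=(x'-x)/\sigma^2$,
\begin{equation}\label{eq:mgf}
F_\sigma(x')=F_\sigma(x)+\tfrac12(|x'|^2-|x|^2)-\sigma^2\log\E e^{h\cdot Y}.
\end{equation}
Thus $R_m=\sigma^2\cE_m(\rho/\sigma^2)$, where
\[
\cE_m(r)=\inf_{w_j>0,\ y_j}\ \sup_{|h|\le r}\Big|\log\E e^{h\cdot Y}-\log\sum_{j=1}^mw_je^{h\cdot y_j}\Big| .
\]
For a finite measure $\nu$, let $v(\nu)$ and $\delta_1(\nu)$ refer to its normalisation, and put
\[
\Phi_\eta(\nu)=\delta_1(\nu)^2\,1\{v(\nu)\ge\eta^2\},\qquad\Phi_\eta(0)=0 .
\]
Let $\psi\ge0$ be a bounded Borel function on $\B$ that does not depend on $(x,\sigma)$. The posterior of $\psi\mu$ is proportional to $\psi\pi_{x,\sigma}$. Since $a_1\ge v/D$, Theorem~\ref{thm:sphere} gives
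\begin{equation}\label{eq:key}
\langle\Phi_\eta(\psi\pi)\rangle\le C\sigma_0^4/\eta^2 ,
\end{equation}
with $C$ independent of $\psi$. We will bound $\cE_2$ pointwise by integrals of such quantities.

\subsection{Two elementary lemmas}

Let $\tau(y_0,y_1,y_2)$ be the square of the product of the longest and shortest sides of the triangle $y_0y_1y_2$. Lemma~\ref{lem:tri} is a form of the analysis of random seeding for $2$-means in~\cite{ORSS}. The choice of centres in Lemma~\ref{lem:weak} uses the same idea.

\begin{lem}\label{lem:tri}
Let $Y_0,Y_1,Y_2$ be independent with compactly supported law $\nu$. Then
\[
\E\tau(Y_0,Y_1,Y_2)\le Cv(\nu)\delta_1(\nu)^2 .
\]
If $\dist(V,V')\ge d>0$ and $\nu(V)>0$, then
\[
\nu(V)\nu(V')d^2\le v(\nu),\qquad
\nu(V)^2\nu(V')\,d^2\,v(\nu|_V)\le Cv(\nu)\delta_1(\nu)^2 .
\]
\end{lem}

\begin{proof}
Let $\varrho$ be the distance to a fixed pair of points. Two of the three samples share a nearest point of the pair. So $|Y_i-Y_j|\le2\varrho(Y_i)$ for some permutation $(i,j,l)$. The longest side is at most twice the middle one, so $\sqrt\tau$ is at most twice the product of any two sides. Hence
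\[
\tau\le16\sum_{(i,j,l)}\varrho(Y_i)^2|Y_j-Y_l|^2 .
\]
Take expectations and minimise over the pair.

The second inequality follows from $v(\nu)=\frac12\E|Y_0-Y_1|^2$. For the third, note that $\tau\ge d^2|Y_0-Y_1|^2$ whenever $Y_0,Y_1\in V$ and $Y_2\in V'$, whether or not $Y_0Y_1$ is the shortest side.
\end{proof}

\begin{lem}\label{lem:cvx}
For a smooth convex function $f$ on $\B_{2r}$, there is an affine function $l$ with
\[
\sup_{\B_r}|f-l|\le Cr^2\avg_{\B_{2r}}\tr\nabla^2f .
\]
\end{lem}

\begin{proof}
We have $|\nabla^2f|\le\tr\nabla^2f$. Two applications of the $L^1$ Poincar\'e inequality therefore give the required bound for $\avg_{\B_{2r}}|f-l|$, for a suitable $l$. The function $f_0=f-l$ is convex, so for $h,z\in\B_r$,
\[
2f_0(h+z/2)-f_0(h+z)\le f_0(h)\le\tfrac12\big(f_0(h+z)+f_0(h-z)\big).
\]
Averaging over $z$ gives $|f_0(h)|\le C\avg_{\B_{2r}}|f_0|$.
\end{proof}

\subsection{Weak and strong competition}

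Put $N(r)=\log\E\cosh(r|Z|)$, so that $0\le N(r)\le2r$. For $|h|\le r$, Jensen's inequality gives $\E e^{\pm h\cdot Z}\ge1$. Hence $1\le\E e^{h\cdot Z}\le2e^{N(r)}-1\le e^{2N(r)}$, and
\begin{equation}\label{eq:E1}
\cE_1(r)\le2N(r).
\end{equation}
Call $r$ \emph{doubling} for $\pi$ if $N(4r)\le4^5N(r)$. Let $\pi^h$ be the normalisation of $e^{h\cdot y}\pi$.

\begin{lem}[Weak competition]\label{lem:weak}
If $r$ is doubling and $0<\beta\le N(r)\le2$, then
\[
\cE_2(r)\le Cr^2\avg_{|h|\le2r}\Phi_{c\sqrt\beta/r}(\pi^h).
\]
\end{lem}

\begin{proof}
Translate so that $\bar y=0$. Put $u=r|Y|$ and $H=\E(\cosh u-1)=e^{N(r)}-1$, so that $\beta\le H\le e^2$.

\emph{Step 1: a bounded region carries the variance.}
Doubling and $N(r)\le2$ give $\E(\cosh4u-1)\le C_0H$. There is a constant $C$ such that, for all $u\ge0$,
\[
\cosh u-1\le Cu^2+\frac{\cosh4u-1}{2C_0}.
\]
Thus $H\le Cr^2v$. Also $r^2v\le2H$ and $u^2e^{2u}\le C(\cosh4u-1)$. Together these give
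\[
c\beta\le r^2v\le C,\qquad\E|Y|^2e^{2u}\le Cv .
\]
Choose a constant $L$ so large that $O=\{u\le L\}$ satisfies $\pi(O^c)\le1/4$ and $\E[|Y|^2;O^c]\le v/4$. For independent samples, $\E[|Y_0-Y_1|^2;Y_0\notin O]\le v/2$, and so
\begin{equation}\label{eq:core}
\E\big[|Y_0-Y_1|^2;\ Y_0,Y_1\in O\big]\ge v .
\end{equation}
For $|h|\le2r$ we have $1\le\E e^{h\cdot Y}\le C$. Hence $\pi^h\ge ce^{h\cdot y}\pi$, and $\pi^h\ge c\pi$ on $O$. By \eqref{eq:core} and the moment bound, $cv\le v(\pi^h)\le Cv$. In particular $v(\pi^h)\ge c\beta/r^2$.

\emph{Step 2: choice of two centres.}
Put $X=\avg_{|h|\le2r}\delta_1(\pi^h)^2$. We have
\[
\avg_{|h|\le2r}e^{h\cdot y}\ge ce^{r|y|},\qquad
\tau\ge|Y_0-Y_1|^2\dist(Y_2,\{Y_0,Y_1\})^2 .
\]
Applying Lemma~\ref{lem:tri} to $\pi^h$ and averaging over $h$ gives, for independent samples from $\pi$,
\[
\E\big[|Y_0-Y_1|^2\dist(Y_2,\{Y_0,Y_1\})^2e^{r|Y_2|};\ Y_0,Y_1\in O\big]\le CvX .
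\]
By \eqref{eq:core}, there are $z_1,z_2\in O$ with $\E[\dist(Y,\{z_1,z_2\})^2e^u]\le CX$.

\emph{Step 3: the normal form.}
Partition space into the Voronoi cells $O_1,O_2$ of $z_1,z_2$, discarding a cell of zero mass. Let $w_j$ and $y_j$ be their masses and conditional means. For $|h|\le r$, convexity and Taylor's formula give
\begin{align*}
0\le\E[e^{h\cdot Y};O_j]-w_je^{h\cdot y_j}
&\le\E\big[e^{h\cdot Y}-e^{h\cdot z_j}(1+h\cdot(Y-z_j));O_j\big]\\
&\le r^2\,\E\big[|Y-z_j|^2e^{L+u};O_j\big].
\end{align*}
Moreover $\sum_jw_je^{h\cdot y_j}\ge1$, because $\sum_j w_jy_j=0$. Summing over $j$ and taking logarithms gives $\cE_2(r)\le Cr^2X$.
\end{proof}

\begin{lem}[Strong competition]\label{lem:strong}
Let $n\ge2$ and $r>0$. Put $W=n/r$ and $d=W/(10\sqrt D)$. For $V\subset\R^D$, write
\[
V^*=\{y:\dist(y,V)\ge d\},\qquad\psi_{V,h,t}(y)=e^{h\cdot y}\big(1_V(y)+e^t1_{V^*}(y)\big).
\]
There is a family $\mathcal V$ of at most $C$ Borel sets, depending only on $W$ and $D$, with the following property. Whenever $r$ is doubling and $n\le N(r)\le2n$,
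\[
\cE_2(r)\le Cr^2\sum_{V\in\mathcal V}\ \avg_{|h|\le2r}\int_{-Cn}^{Cn}\Phi_{d/4}(\psi_{V,h,t}\,\pi)\,dt .
\]
\end{lem}

\begin{proof}
With $C_1=2\cdot4^5$, doubling gives $\E e^{4r|Z|}\le2e^{C_1n}$. By integrating Markov's inequality, any probability measure $\nu$ satisfies
\begin{equation}\label{eq:mom}
\int e^{r|y-\bar y|}d\nu\le e^{Cn}\quad\Longrightarrow\quad v(\nu)\le C'W^2 .
\end{equation}
In particular $v\le CW^2$.

\emph{Step 1: two separated sets of mass at least $e^{-Cn}$.}
We have $\E\cosh(r|Z|)\ge e^n$. The region $|Z|\le W/2$ contributes at most $e^{n/2}$, and the region $|Z|>C_1W$ contributes at most $2e^{-2C_1n}\le1$. Since $e^n-e^{n/2}-1\ge1$,
\[
\pi(W/2<|Z|\le C_1W)\ge e^{-C_1n}.
\]
So some signed coordinate vector $\zeta$ satisfies $\pi(5d\le\zeta\cdot Z\le C_1W)\ge e^{-Cn}$. Cantelli's inequality gives $\pi(\zeta\cdot Z\le d)\ge d^2/(v+d^2)\ge c$. Together with Chebyshev's inequality, this provides an integer $J=J(D)$ such that
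\begin{equation}\label{eq:slabs}
\pi(5d\le\zeta\cdot Z\le Jd)\ge e^{-Cn},\qquad\pi(-Jd\le\zeta\cdot Z\le d)\ge e^{-Cn}.
\end{equation}

\emph{Step 2: a fixed family of partitions.}
Let $\mathcal V$ consist of the periodic sets
\[
\big\{y:\ \zeta\cdot y/d-i\in[0,J+4)+2(J+4)\mathbb Z\big\},
\]
where $\zeta$ is any signed coordinate vector and $i\in\mathbb Z$. There are at most $4D(J+4)$ of them, and the family is closed under complements.

Take $\zeta$ from Step 1 and $i$ with $i-\zeta\cdot\bar y/d\in[2,3]$, and call the resulting set $V_+$. Put $V_-=V_+^c$. The first slab in \eqref{eq:slabs} lies in $V_-^*\subset V_+$, and the second lies in $V_+^*\subset V_-$. Thus $V_\pm$ and $V_\pm^*$ all have mass at least $e^{-Cn}$.

\emph{Step 3: balancing.}
Fix $V\in\{V_+,V_-\}$ and $|h|\le2r$. For $O\in\{V,V^*\}$, the Cauchy--Schwarz inequality gives $\pi(O)^2\le\E[e^{h\cdot Z};O]\,\E e^{-h\cdot Z}$. Therefore
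\[
e^{-Cn}\le\E[e^{h\cdot Z};O]\le e^{Cn}.
\]
Let $\nu$ be the normalisation of $\psi_{V,h,t}\pi$. It follows that $\nu(V),\nu(V^*)\ge1/4$ for all $t$ in some unit subinterval of $[-Cn,Cn]$.

For these $t$ we have $d\nu/d\pi\le e^{Cn+2r|Z|}$, so \eqref{eq:mom} gives $v(\nu)\le CW^2$. Lemma~\ref{lem:tri} now yields $v(\nu)\ge d^2/16$ and $v(\nu|_V)\le C\delta_1(\nu)^2$.

The function $f_V(h)=\log\E[e^{h\cdot Y};V]$ is convex, and $\tr\nabla^2f_V(h)=v(\nu|_V)$ for every $t$. Hence
\[
\tr\nabla^2f_V(h)\le C\int_{-Cn}^{Cn}\Phi_{d/4}(\psi_{V,h,t}\pi)\,dt .
\]

Finally, $\log\E e^{h\cdot Y}=\log(e^{f_{V_+}}+e^{f_{V_-}})$. Replace $f_{V_\pm}$ by the affine functions of Lemma~\ref{lem:cvx}. This changes the right side by at most the larger of the two errors, which proves the claim.
\end{proof}

\subsection{Summation over scales}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\ell=\rho/\sigma_0^2$, so that $R_m\le4\sigma_0^2\cE_m(\ell)$ for $\sigma\in[\sigma_0,2\sigma_0]$. Lemma~\ref{lem:cvx} gives $\cE_1(\ell)\le C\ell^2\avg_{|h|\le2\ell}v(\pi^h)$. By \eqref{eq:ek} for the measure $e^{h\cdot y}\mu$, we have $\langle v(\pi^h)\rangle\le C\sigma_0^2$. Hence $\langle R_1\rangle\le C\rho^2$.

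Next we claim that, for all $r,\beta>0$,
\begin{equation}\label{eq:dbl}
\big\langle\cE_2(r)\,;\ r\text{ doubling},\ N(r)\ge\beta\big\rangle\le Cr^4\sigma_0^4/\beta .
\end{equation}
The reweightings in Lemmas~\ref{lem:weak} and~\ref{lem:strong} do not depend on $(x,\sigma)$, so Tonelli's theorem and \eqref{eq:key} apply. The region $N(r)\le2$ contributes at most $Cr^4\sigma_0^4/\beta$. For $n=2,4,8,\dots$, the region $n\le N(r)<2n$ contributes at most
\[
Cr^2\,n\,\frac{\sigma_0^4}{(n/r)^2}=\frac{Cr^4\sigma_0^4}{n}.
\]
Only $n>\beta/2$ occurs, so summation proves \eqref{eq:dbl}.

Suppose $R_1>\lambda\rho^2$. By \eqref{eq:E1}, $N(\ell)>\beta:=\lambda\rho^2/(8\sigma_0^2)$. Let $i\ge0$ be the least integer for which $4^i\ell$ is doubling. It exists because $N(\ell)>0$ and $N(r)\le2r$. Minimality gives $N(4^i\ell)\ge4^{5i}\beta$, and clearly $\cE_2(\ell)\le\cE_2(4^i\ell)$. By \eqref{eq:dbl},
\[
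\langle R_2\,;R_1>\lambda\rho^2\rangle\le C\sigma_0^2\sum_{i\ge0}\frac{4^{4i}\ell^4\sigma_0^4}{4^{5i}\beta}\le\frac{C\rho^2}\lambda .
\]
Since $R_2\le R_1$, Markov's inequality gives $\vol\{R_2>\lambda\rho^2/2\}\le C\lambda^{-2}$. This proves the last assertion.
\end{proof}

\section{Free energy asymptotics near degenerate caustics}\label{app:C}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We use the following localisation. If an open set $O$ contains $\Pi_K(z)$, then $\pi_{x,\sigma}(O^c)\le Ce^{-c/\sigma^2}$ for all $x$ near $z$. Indeed, the compact set $K\setminus O$ is farther from $z$, by a fixed amount, than a small ball about a nearest point, and that ball has positive mass.

Choose an open ball $U\subset\B$ about $x_0$ on which $w_0:=1-\sum_{j\ge1}w_j\le Ce^{-c/\sigma^2}$. We take $\sigma$ so small that $w_0\le1/4$.

\emph{Part (i).}
By \eqref{eq:mgf} and the definition of $B_j$,
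\[
(F_\sigma-G_{x,\sigma})(x+\sigma^2h)=-\sigma^2\Big(\log\E e^{h\cdot Y}-\log\sum_{j\ge1}w_je^{h\cdot y_j}\Big).
\]
Taylor expansion about the conditional means has no linear term. So for smooth $f$,
\[
\Big|\E f(Y)-\sum_{j\ge1}w_jf(y_j)\Big|\le C\|f\|_{C^2(\B)}\Big(w_0+\sum_{j\ge1}w_jv_j\Big)\le C\|f\|_{C^2(\B)}\Theta\sigma^2 .
\]
Apply this to $e^{h\cdot y}$ and its first two $h$-derivatives. For $|h|\le L$, both arguments of the logarithm are bounded away from zero and have bounded derivatives. The difference of logarithms is thus $O(\Theta\sigma^2)$ in $C^2(\B_L)$, which is (i).

\emph{Volume of the band.}
On $\mathcal S_\sigma$, Lemma~\ref{lem:tri} gives $v\ge\varepsilon^2d^2$. Hence $|\mathcal S_\sigma|\le C\sigma^2$ by \eqref{eq:ek}.

For the lower bound, take $z_j\in\Pi_K(x_0)\cap V_j$ for $j=1,2$. Choose $x_j\in U$ on the open segment from $x_0$ to $z_j$, so that $\Pi_K(x_j)=\{z_j\}$. By localisation, for $z$ in a fixed small ball and $\sigma$ small,
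\[
w_1(x_1+z,\sigma)\ge3/4,\qquad w_1(x_2+z,\sigma)\le1/4 .
\]
Also $|\nabla_xw_1|=\sigma^{-2}|\Cov(1_{V_1},Y)|\le\sigma^{-2}$. So on each segment $[x_1+z,x_2+z]$, the set where $1/4\le w_1\le1/2$ has length at least $\sigma^2/4$. There some other $w_j$ with $j\ge2$ is at least $1/(4m)$. Fubini's theorem gives $|\mathcal S_\sigma|\ge c\sigma^2$.

\emph{Part (ii).}
We claim that, on $\mathcal S_\sigma$,
\begin{equation}\label{eq:theta}
\sum_{j\ge1}w_jv_j\le C\delta_1^2 .
\end{equation}
If $w_j\ge\varepsilon$, apply the last inequality of Lemma~\ref{lem:tri} to $V_j$ and another branch of mass at least $\varepsilon$. This gives $v_j\le C\delta_1^2$. If $w_j<\varepsilon$, two other branches have mass at least $\varepsilon$. Then $\varepsilon^2w_jd^4\le\E\tau\le C\delta_1^2$, while $v_j\le1$. This proves \eqref{eq:theta}.

By \eqref{eq:key} with $\psi=1$ and $\eta=\varepsilon d$, we obtain $\langle\Theta-1\,;\,x\in\mathcal S_\sigma\rangle\le C\sigma_0^2$. Together with the lower bound on $|\mathcal S_\sigma|$, this is (ii).

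\emph{Part (iii).}
Let $d_x=\dist(x,K)\le2$ and $\sigma\le1$. The mass condition on a ball of radius $\sigma$ about a nearest point gives
\[
\int e^{-|x-y|^2/(2\sigma^2)}d\mu\ge\exp\Big(-\frac{d_x^2}{2\sigma^2}-\frac{M+3}\sigma\Big).
\]
Therefore
\[
\pi\big(|Y-x|^2-d_x^2>t\big)\le\mu(K)\exp\Big(\frac{M+3}\sigma-\frac t{2\sigma^2}\Big).
\]
Since $|Y-x|^2\ge d_x^2$, it follows that $\Var|Y-x|^2\le C\sigma^2$.

Now use \eqref{eq:res} with $k=1$. The variable $|Y-x|^2$ differs by a constant from $|Z|^2+2(\bar y-x)\cdot Z$. As $\xi$ is a least-squares residual,
\[
\E\xi^2\le\Var\big(|Z|^2+2(\bar y-x)\cdot PZ\big)\le C\sigma^2+C\,\E|P^\perp Z|^2 .
\]
On the band, $a_1\ge v/D\ge c$, so $\E|P^\perp Z|^2\le Ce_2$. Thus $\delta_1^2\le C(\sigma^2+e_2)$ there. By \eqref{eq:ek} and the upper bound on $|\mathcal S_\sigma|$,
\[
\int_{\mathcal S_\sigma}\delta_1^2\,dx\le C\sigma^4 .
\]
Part (iii) follows from \eqref{eq:theta} and $|\mathcal S_\sigma|\ge c\sigma^2$.
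\end{proof}

\end{document}
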